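\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{definition}
  \newtheorem{defn}{Definition}[section]
  \newtheorem{example}{Example}
  \newtheorem{remark}{Remark}

\theoremstyle{plain}
  \newtheorem{theo}[defn]{Theorem}
  \newtheorem{lemma}[defn]{Lemma}
  \newtheorem{prop}[defn]{Proposition}
  \newtheorem{cor}[defn]{Corollary}

\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\inj}{inj}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_p}

\begin{document}

\title{Limits of sphere size computation in subgroup lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
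\maketitle

\begin{abstract}
In \cite{KS}, Kendziorra and Schmidt computed the sizes of spheres in the subgroup lattice of
$\Z_{p^s}^N$. These sizes depend on the center only through its type, and they are polynomials in $p$.
We study how far this extends to other finite abelian $p$-groups. Consider centers generated by vectors
whose entries are fixed integer polynomials in $p$. Up to exponent $p^5$ the sphere sizes are
polynomials in $p$ for large $p$. For exponent $p^6$ this can fail, even on residue classes. For
exponent $p^7$, the number of $\F_p$-points of any projective variety given by integer equations is, up
to a power of $p$, the number of subgroups of one type in a sphere. For every fixed prime $p$, computing
the size of a sphere takes polynomial time up to exponent $p^5$ and is \#P-complete for exponent $p^7$.
Counting the subgroups of a given type in a sphere is also \#P-complete for the groups
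$\Z_{p^7}^m\times\Z_{p^{14}}^n$, whose cyclic factors have only two different orders.
\end{abstract}

\begin{flushleft}
\begin{small}2020 \textit{Mathematics Subject Classification:} 20K27, 05A15, 06C05, 68Q17, 94B65.\end{small}
\end{flushleft}

\section{Introduction}

In the model of K\"otter and Kschischang \cite{KK} for random network coding, the codewords are subspaces
of a finite vector space. Kendziorra and Schmidt \cite{KS} replaced the subspace lattice by a modular
lattice with the metric $d(u,v)=h(u\vee v)-h(u\wedge v)$, where $h$ is the height function. Their packing
and covering bounds for constant type codes involve the number $|S(u,r,\mu)|$ of elements of type $\mu$
in the sphere $S(u,r)$. They compute these numbers, and with them $|S(u,r)|$, in the lattices which they
call enumerable. The main example is the subgroup lattice of $\Z_{p^s}^N$. They also point out that in
$\Z_4\times\Z_2$ the size of a sphere is no longer determined by the radius and the type of the center.

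One could still hope for a formula for all finite abelian $p$-groups, in terms of a finer combinatorial
invariant of the center. The classical counts support this hope. The subgroups of a given type are
counted by a polynomial in $p$ (see \cite{butler}), and so are those of a given type and cotype, or of a
given Klein tableau (see \cite{schmidmeier}). Kasjan and Kosakowska \cite{kasjan} proved the existence of
Hall polynomials for $x^2$-bounded invariant subspaces of nilpotent operators.

We show that no such formula exists, and we find the smallest exponent at which polynomiality is lost.
Statements about the dependence on $p$ refer to centers generated by vectors of fixed integer
polynomials in $p$. Statements about complexity refer to an arbitrary fixed prime.
\begin{itemize}
\item Up to exponent $p^5$, the numbers $|S(U,r,\mu)|$ and $|S(U,r)|$ are polynomials in $p$ for large
$p$, and they can be computed in polynomial time (Theorem \ref{small}).
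\item For exponent $p^6$ they need not be polynomials, even on residue classes (Example \ref{cubic} and
Corollary \ref{wholecor}).
\item For exponent $p^7$, every system of homogeneous integer equations gives a sphere with
$|S(U,r,\mu)|=p^c|X(\F_p)|$ for all primes $p$, where $X(\F_p)$ is the set of projective solutions
(Theorem \ref{universal}). Computing $|S(U,r,\mu)|$ or $|S(U,r)|$ is \#P-complete, and deciding whether
$S(U,r,\mu)$ is nonempty is NP-complete. Moreover, no invariant of the center whose number of values is
bounded independently of $p$ determines $|S(U,r)|$ in general (Corollaries \ref{hard} and
\ref{wholecor}).
\item The restriction to cyclic factors of one order cannot be relaxed to two orders: computing
$|S(U,r,\mu)|$ is \#P-complete in the groups $\Z_{p^7}^m\times\Z_{p^{14}}^n$ (Corollary \ref{twocor}).
\end{itemize}

The exponents $p^5,p^6,p^7$ are familiar from the problem of classifying the pairs $U\leq G$, which is
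surveyed in \cite{kvamme}. Richman and Walker \cite{RW} solved it up to exponent $p^5$, and our positive
result rests on their classification. Birkhoff \cite{birkhoff} found a one-parameter family for exponent
$p^6$, and Ringel and Schmidmeier \cite{RS} proved that the problem is controlled wild for exponent
$p^7$. As in \cite{RS}, we encode a subspace by mixing cyclic factors of orders $p^6$ and $p^7$. The
closest counterparts of Theorem \ref{universal} are the theorems of Reineke \cite{reineke} and Ringel
\cite{ringelwild}, which realize projective varieties as quiver Grassmannians over a field. Like Reineke,
we describe a variety by matrices of rank one in a linear space. These results do not give the sizes of
spheres. Our groups are not vector spaces, and a sphere records only the distances of subgroups, so it
lumps together many isomorphism classes of pairs. Regarding complexity, counting the subgroups of a
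permutation group is known to be \#P-complete (see \cite{counting}). In contrast, the groups here are
abelian of bounded exponent, and their total number of subgroups is easy to compute.

We do not settle the complexity for exponent $p^6$, or that of $|S(U,r)|$ for cyclic factors of two
orders. Also, our results concern individual spheres, and not the minimum or maximum over all centers of
one type.

Section \ref{prelim} fixes the notation. Section \ref{secuniv} contains the construction for exponent
$p^7$. In Section \ref{secsphere} we pass to whole spheres and to groups with cyclic factors of two
orders. Section \ref{secsmall} treats the exponents up to $p^5$.

\section{Preliminaries}\label{prelim}

\subsection{Subgroup lattices and spheres}

We use the notation of \cite{KS}. The conjugate of a partition $\lambda$ is $\lambda'$, the sum of its
parts is $|\lambda|$, and $\mu\leq\lambda$ means $\mu_i\leq\lambda_i$ for all $i$. We write $\Z_n$ for
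the cyclic group of order $n$. A finite abelian $p$-group $M$ has \textit{type} $\tp(M)=\lambda$ if it is
isomorphic to $M_\lambda:=\prod_i\Z_{p^{\lambda_i}}$. Then its \textit{height} is $h(M)=|\lambda|$ and
its \textit{rank} is $\rk(M)=\lambda'_1$. The subgroups $M[p^j]:=\{a\in M\mid p^ja=0\}$ determine the
type, since
\begin{equation}\label{type}
 h(M[p^j])=\lambda'_1+\dots+\lambda'_j .
\end{equation}
For $\mu\leq\nu$ the number of subgroups of type $\mu$ in $M_\nu$ is
\begin{equation}\label{alpha}
 \alpha(\nu,\mu)=\prod_{j\geq1}p^{\mu'_{j+1}(\nu'_j-\mu'_j)}\gauss{\nu'_j-\mu'_{j+1}}{\mu'_j-\mu'_{j+1}},
\end{equation}
and otherwise it is $\alpha(\nu,\mu)=0$ (see \cite{butler}).

Let $G$ be a finite abelian $p$-group. The distance of two subgroups is
\[
 d(U,V)=h(U)+h(V)-2h(U\cap V)=2h(U+V)-h(U)-h(V).
\]
We put
\begin{align*}
 S(U,r)&:=\{V\leq G\mid d(U,V)\leq r\},\\
 S(U,r,\mu)&:=\{V\in S(U,r)\mid \tp(V)=\mu\},\\
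 \beta(U,\mu)&:=|\{V\mid U\leq V\leq G,\ \tp(V)=\mu\}|.
\end{align*}
We have $d(U,V)\geq h(V)-h(U)$, with equality exactly for $U\leq V$. Hence
\begin{equation}\label{betasphere}
 \beta(U,\mu)=|S(U,|\mu|-h(U),\mu)|.
\end{equation}

The type of a subgroup $V\geq U$ can be read off from a filtration of $G/U$. This is dual to the
description of subgroups by valuations in \cite{RW}.

\begin{lemma}\label{filtration}
Let $U\leq V\leq G$, and let $A_j$ be the image of $G[p^j]$ in $G/U$. Then
\[
 h(V[p^j])=h(U[p^j])+h((V/U)\cap A_j).
\]
\end{lemma}

\begin{proof}
The natural map $V[p^j]\to(V/U)\cap A_j$ has kernel $U[p^j]$. It is surjective, because an element
$g\in G[p^j]$ with $g+U\in V/U$ lies in $V$.
\end{proof}

\subsection{Uniform families}

To compare different primes, we need centers which are defined for all primes at once.

\begin{defn}
Let $\lambda$ be a partition and $R(x)$ a matrix over $\Z[x]$ with $\lambda'_1$ rows. For every prime
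$p$ let $G_p$ be the $p$-group $M_\lambda$, and let $U_p$ be the subgroup generated by the columns of
$R(p)$. We call $(U_p\leq G_p)_p$ a \textit{uniform family of type} $\lambda$.
\end{defn}

We allow the cyclic factors to be listed in any order. Then direct products of uniform families are
uniform. A function on the primes is \textit{polynomial on residue classes} if there is a modulus $b$
such that on each residue class modulo $b$ it agrees with a polynomial, up to finitely many exceptions.

\subsection{Counting problems}

In all statements about complexity, the prime $p$ and a bound $p^s$ for the exponent are fixed. The input
consists of the list of cyclic factors of $G$, generators of $U$, and $r$ or $\mu$ where these occur. A
subgroup $V$ has a unique description of polynomial size, namely the Hermite normal form of its preimage
in $\Z^{\rk(G)}$. Types and distances are computable in polynomial time by Smith normal forms. So
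$|S(U,r)|$, $|S(U,r,\mu)|$ and $\beta(U,\mu)$ belong to \#P. We understand \#P-completeness with respect
to polynomial time Turing reductions. We use that satisfiability of 3-CNF formulas is NP-complete
\cite{cook}, and that counting their satisfying assignments is \#P-complete \cite{valiant}.

\section{A universality result}\label{secuniv}

The aim of this section is the following theorem.

\begin{theo}\label{universal}
Let $f_1,\dots,f_t\in\Z[x_1,\dots,x_n]$ be forms of degree $g\geq1$, and let $X(\F_p)$ be the set of
their common zeros in $\mathbb{P}^{n-1}(\F_p)$. There are partitions $\lambda,\varphi,\mu$ with
$\lambda_1=7$ and an integer $c$, all depending only on $n,t,g$, and a uniform family $(U_p\leq G_p)_p$
of type $\lambda$, such that for every prime $p$
\[
 \tp(U_p)=\varphi\qquad\text{and}\qquad\beta(U_p,\mu)=p^c\,|X(\F_p)|.
\]
For $g=2$ the partitions, $c$ and the family can be constructed from the forms in polynomial time.
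\end{theo}

Asking for a common degree is no restriction, since we may replace each form by a power. We first express
a count of invariant subspaces by $\beta$. Then we express $|X(\F_p)|$ as such a count.

\subsection{From invariant subspaces to subgroups}

\begin{prop}\label{gadget}
Let $\Phi$ be an integer $N\times N$ matrix, and let $0\leq m\leq N$ and $0\leq e\leq k\leq N$ with
$k-e\leq N-m$. Define partitions $\lambda,\varphi,\mu$ by
\begin{align*}
 \lambda'&=(6N,5N,4N,3N,2N,N,N-m),\\
 \varphi'&=(5N,4N,3N,2N,N,N-m,0),\\
 \mu'&=\varphi'+(k,k,k,k,k,e,k-e).
\end{align*}
Let $E=\F_p^N$, let $T\leq E$ be spanned by the first $m$ unit vectors, and let $I_p$ be the number of
subspaces $E'\leq E$ with
\begin{equation}\label{invariant}
 \Phi E'\subseteq E',\qquad\dim E'=k,\qquad\dim(E'\cap T)=e.
\end{equation}
Then there is a uniform family of type $\lambda$ with $\tp(U_p)=\varphi$ and
$\beta(U_p,\mu)=p^{8k(N-k)}I_p$ for every prime $p$.
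\end{prop}

\begin{proof}
We write $G=G_p$ as a product of six factors,
\[
 G=\Z_p^N\times\Z_{p^2}^N\times\Z_{p^3}^N\times\Z_{p^4}^N\times\Z_{p^5}^N\times
 \bigl(\Z_{p^6}^m\times\Z_{p^7}^{N-m}\bigr).
\]
For $v\in\Z^N$ let $v_j$ be its image in the $j$-th factor. Let $U=U_p$ be generated by the elements
\begin{equation}\label{relations}
 pv_2-v_1,\quad pv_3-(\Phi v)_1,\quad pv_4-v_3,\quad pv_5-v_2,\quad pv_6-v_5-v_4,
\end{equation}
where $v$ runs through the unit vectors. This is a uniform family of type $\lambda$.

\textbf{Step 1: the quotient.} Let $A=G/U$, and denote the image of $v_j$ in $A$ again by $v_j$. The
relations $pv_1=0$ and (\ref{relations}) imply
\[
 p^2v_2=p^2v_3=p^3v_4=p^3v_5=p^4v_6=0.
\]
So they imply the defining relations of $G$, and they present $A$ as a quotient of $\Z^{6N}$. Their
matrix is triangular with $p$ on the diagonal, and thus $|A|=p^{6N}$.

Let $C_j\leq A$ be generated by all $v_i$ with $i\leq j$, and let $C_0=0$. Then $pC_j\leq C_{j-1}$. The
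six surjections $E\to C_j/C_{j-1}$, $v\mapsto v_j$, are isomorphisms because $|A|=p^{6N}$. For $i>j$ we
have $p^{i-j}v_i\in C_j$. Hence the images $A_j$ of the groups $G[p^j]$ are given by
\[
 A_j=C_j\quad(j\leq5),\qquad A_6/C_5=T,\qquad A_7=A.
\]
Their successive quotients have heights $N,N,N,N,N,m,N-m$. Now (\ref{type}) and Lemma \ref{filtration}
with $V=G$ give $\tp(U)=\varphi$. In the same way, $\beta(U,\mu)$ is the number of subgroups $Y\leq A$
with
\begin{equation}\label{profile}
 \bigl(h(Y\cap A_j)\bigr)_{j=1}^7=(k,2k,3k,4k,5k,5k+e,6k).
\end{equation}

\textbf{Step 2: the graded pieces.} Consider the coarser filtration
\[
 F_0=0,\quad F_1=C_1,\quad F_2=C_3,\quad F_3=C_5,\quad F_4=A.
\]
By (\ref{relations}) we have $pF_4\leq F_3$ and
\begin{equation}\label{radical}
 pF_i=F_{i-1}\qquad\text{for }i=1,2,3.
\end{equation}
We identify $F_1$ and $F_4/F_3$ with $E$ as above. We identify $E\oplus E$ with $F_2/F_1$ by
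$(v,w)\mapsto v_2+w_3$, and with $F_3/F_2$ by $(v,w)\mapsto v_5+w_4$. Multiplication by $p$ induces maps
$F_4/F_3\to F_3/F_2\to F_2/F_1\to F_1$, which are then
\begin{equation}\label{maps}
 v\mapsto(v,v),\qquad(v,w)\mapsto(v,w),\qquad(v,w)\mapsto v+\Phi w.
\end{equation}
For $Y\leq A$ let $Y^i$ be the image of $Y\cap F_i$ in $F_i/F_{i-1}$. The maps (\ref{maps}) send
$Y^{i+1}$ into $Y^i$. For $F_{i-1}\leq C\leq F_i$ we have
$h(Y\cap C)=h(Y\cap F_{i-1})+\dim(Y^i\cap(C/F_{i-1}))$. Therefore (\ref{profile}) is equivalent to
\begin{gather*}
 \dim Y^1=\dim Y^4=k,\qquad\dim Y^2=\dim Y^3=2k,\\
 \dim(Y^2\cap(E\oplus0))=\dim(Y^3\cap(0\oplus E))=k,\qquad\dim(Y^4\cap T)=e.
\end{gather*}
Assume these conditions. The second map in (\ref{maps}) gives $Y^3=Y^2$. So this space equals
$E'\oplus E''$ with subspaces $E',E''$ of dimension $k$. The first map gives $Y^4\subseteq E'\cap E''$,
whence $Y^4=E'=E''$. The third map gives $E'+\Phi E'\subseteq Y^1$, whence $Y^1=E'$. Thus
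\begin{equation}\label{graded}
 (Y^1,Y^2,Y^3,Y^4)=(E',\,E'\oplus E',\,E'\oplus E',\,E')
\end{equation}
for a subspace $E'$ satisfying (\ref{invariant}). Conversely, (\ref{invariant}) and (\ref{graded}) imply
(\ref{profile}).

\textbf{Step 3: the number of lifts.} Fix $E'$ with (\ref{invariant}) and define $Y^1,\dots,Y^4$ by
(\ref{graded}). The maps (\ref{maps}) send $Y^{i+1}$ into $Y^i$. We count the subgroups $Y$ with these
graded pieces by choosing $Y_i=Y\cap F_i$ successively, starting with $Y_1=Y^1$.

Let $i\leq3$, let $Y_i$ be chosen, and put $K=F_i/Y_i$. Fix a basis of $Y^{i+1}$. Choosing $Y_{i+1}$
amounts to choosing, for each basis vector, a preimage $y\in F_{i+1}$ modulo $Y_i$ with $py\in Y_i$. An
arbitrary preimage $y$ satisfies $py\in Y_i+F_{i-1}=Y_i+pF_i$ by (\ref{radical}). So we can achieve
$py\in Y_i$ by adding an element of $F_i$ to $y$. The possible choices then form a coset of $K[p]$. Again
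by (\ref{radical}),
\[
 h(K[p])=h(K/pK)=\dim(F_i/F_{i-1})-\dim Y^i.
\]
For $i=1,2,3$ this is $N-k$, $2(N-k)$, $2(N-k)$, while $\dim Y^{i+1}$ is $2k$, $2k$, $k$. So each $E'$
comes from exactly $p^{(2+4+2)k(N-k)}$ subgroups $Y$.
\end{proof}

For $m=N$ the group has exponent $p^6$. This already suffices to destroy polynomiality.

\begin{example}\label{cubic}
Let $N=m=3$ and $k=e=1$, and let $\Phi$ be the companion matrix of $x^3-2$. It has one invariant line for
each root. So in $G_p=(\Z_p\times\Z_{p^2}\times\dots\times\Z_{p^6})^3$ we obtain
\[
 \beta(U_p,\mu)=p^{16}\cdot|\{a\in\F_p\mid a^3=2\}|.
\]
Let $b$ be any modulus and $\omega$ a primitive $3b$-th root of unity. Since $\Q(\sqrt[3]{2})$ is not
normal over $\Q$, the polynomial $x^3-2$ is irreducible over $\Q(\omega)$. By Chebotarev's theorem for
$\Q(\omega,\sqrt[3]{2})$, there are infinitely many primes $p\equiv1\pmod b$ with three roots, and
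infinitely many with none. So no rational function agrees with $\beta(U_p,\mu)$ for all large primes
$p\equiv1\pmod b$.
\end{example}

\subsection{From quadrics to invariant subspaces}

For $n\geq2$ let
\[
 a_i:=i+(2n+1)i^2\quad(0\leq i\leq n),\qquad k:=2a_n+1,\qquad
 \mathbf{x}:=(x^{a_1},\dots,x^{a_n})^{\top}.
\]
Division of $a_i+a_j$ by $2n+1$ recovers $i+j$ and $i^2+j^2$. Hence the sums $a_i+a_j$ with $i\leq j$ are
distinct.

\begin{lemma}\label{rankone}
Let $\mathcal{B}$ be a linear space of symmetric $n\times n$ matrices over $\F_p$. In the
$\F_p[x]$-module $E=(\F_p[x]/(x^k))^n$ consider the subspace
\[
 T=\{w+B\mathbf{x}\mid w\in\F_p^n,\ B\in\mathcal{B}\}.
\]
Then $[v]\mapsto\F_p[x]v$ is a bijection from
$\{[v]\in\mathbb{P}^{n-1}(\F_p)\mid vv^{\top}\in\mathcal{B}\}$ onto the set of submodules $E'\leq E$ with
$\dim E'=k$ and $\dim(E'\cap T)=2$.
\end{lemma}

\begin{proof}
Let $0\neq v\in\F_p^n$. The module $\F_p[x]v$ has dimension $k$ and determines $[v]$. It contains
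$w+B\mathbf{x}$ if and only if $w$ and all columns of $B$ are multiples of $v$. A symmetric matrix with
such columns is a multiple of $vv^{\top}$. So $\F_p[x]v\cap T$ contains $v$, and it has dimension $2$ if
$vv^{\top}\in\mathcal{B}$ and dimension $1$ otherwise. It remains to prove surjectivity.

Let $E'$ be a submodule of dimension $k$, and let $f,f'$ be a basis of $E'\cap T$. Regard $f,f'$ as the
columns of an $n\times2$ matrix of polynomials of degree at most $a_n$. Suppose that it has a $2\times2$
minor $\Delta\neq0$. The corresponding submatrix has a cokernel of dimension $\deg\Delta\leq2a_n$ on
$\F_p[x]^2$. So the projection of $E'$ to these two coordinates has dimension at least $2k-2a_n>k$, which
is impossible. Hence all $2\times2$ minors vanish.

Replace $x^{a_i}$ in $f$ and $f'$ by an indeterminate $\xi_i$, for $i=0,\dots,n$. This gives vectors
$\tilde f,\tilde f'$ of linear forms. Their minors vanish as well, because the substitution
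$\xi_i\mapsto x^{a_i}$ sends distinct quadratic monomials to distinct powers of $x$. Thus
$u\tilde f'=u'\tilde f$ with coprime forms $u,u'$ of equal degree. This degree is positive, since $f,f'$
are linearly independent over $\F_p$. Now $u$ divides all entries of $\tilde f$. So $u$ is linear, and
$\tilde f=uv$, $\tilde f'=u'v$ for some $0\neq v\in\F_p^n$.

It follows that $f,f'\in\F_p[x]v\cap T$. By the first paragraph, $vv^{\top}\in\mathcal{B}$ and $v$ lies
in the span of $f,f'$. Hence $\F_p[x]v\subseteq E'$, and the dimensions force equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Over every field, the Veronese map of degree $g$ is a bijection from $\mathbb{P}^{n-1}$ onto the zero set
of a fixed system of binomial quadrics. It turns the $f_i$ into linear forms, which we can square. So it
is enough to treat $g=2$.

Introduce new variables $y_0,\dots,y_t$ and consider the equations
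\[
 y_i^2=0\quad(0\leq i\leq t),\qquad y_0y_i=f_i\quad(1\leq i\leq t).
\]
They have $|X(\F_p)|$ projective solutions. From now on $n$ denotes the total number of variables, so
that $n\geq2$. Replace each quadratic monomial in the equations by the corresponding entry of a symmetric
matrix $B$. The resulting linear equations define a space $\mathcal{B}$, and $[v]$ is a solution of the
quadratic system exactly if $vv^{\top}\in\mathcal{B}$.

Let $E$ and $T$ be as in Lemma \ref{rankone}, and put $N=nk$. The linear equations express $2t+1$
distinct entries of $B$ by the remaining ones. So, in the monomial basis of $E$, the space $T$ has
\[
 m=n+\binom{n+1}{2}-(2t+1)
\]
free coordinates, and every other coordinate is an integer linear combination of these which does not
depend on $p$. A unitriangular change of basis therefore gives a $\Z$-basis of $(\Z[x]/(x^k))^n$ whose
first $m$ members span $T$ modulo every prime. Let $\Phi$ be the matrix of multiplication by $x$ in this
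basis.

We have $m\leq k$ and hence $N-m\geq k$. So Proposition \ref{gadget} applies with $e=2$, and it yields
$\lambda_1=7$. By Lemma \ref{rankone} we have $I_p=|X(\F_p)|$, and we can take $c=8k(N-k)$. Since
$N=O(n^4)$, the construction takes polynomial time.
\end{proof}

\begin{cor}\label{hard}
Fix a prime $p$. For groups of exponent $p^7$, computing $\beta(U,\mu)$ is \#P-complete, and deciding
whether $\beta(U,\mu)>0$ is NP-complete. The same holds for $|S(U,r,\mu)|$.
\end{cor}

\begin{proof}
Take a 3-CNF formula in $x_1,\dots,x_n$. Add a variable $x_0$ and a variable $y_C$ for each clause $C$.
Assign the linear form $x_0-x_i$ to the literal $x_i$, and the form $x_i$ to its negation. Impose
$u^2=ux_0$ for every variable $u\neq x_0$. For a clause $C$ with the forms $\ell_1,\ell_2,\ell_3$ impose
\[
 y_Cx_0=\ell_1\ell_2\qquad\text{and}\qquad y_C\ell_3=0.
\]
A nonzero solution has $x_0\neq0$. After scaling to $x_0=1$ all coordinates are $0$ or $1$, and the
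solutions correspond bijectively to the satisfying assignments. Now apply Theorem \ref{universal} and
(\ref{betasphere}).
\end{proof}

\section{Sphere size computation}\label{secsphere}

\subsection{Whole spheres}

The size of a whole sphere is a sum over all types, and such a sum could be simpler than its terms. The
next theorem shows that the numbers $\beta(U,\mu)$ can be recovered from whole spheres without raising
the exponent. The sphere around $U\times M_\gamma$ is always taken in the subgroup lattice of
$G\times M_\gamma$.

\begin{theo}\label{whole}
Let $\mu\leq\lambda$ be partitions and $0\leq l\leq|\mu|$. There are rational functions
$w_{\gamma,r}\in\Q(x)$ without poles at the primes, such that
\[
 \beta(U,\mu)=\sum_{\gamma\leq\lambda}\ \sum_{r=0}^{2|\lambda|}w_{\gamma,r}(p)\,|S(U\times M_\gamma,r)|
\]
for every prime $p$ and every subgroup $U$ of height $l$ in $G=M_\lambda$. For fixed $p$ and bounded
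$\lambda_1$, the list of all $w_{\gamma,r}(p)$ can be computed in time polynomial in $|\lambda|$.
\end{theo}

The proof requires two lemmas. We put
\[
 \theta_\rho(z):=\prod_{i=0}^{\rho-1}(1-p^iz^2)\qquad\text{and}\qquad
 \zeta_M(z):=\sum_{V\leq M}z^{h(M/V)}.
\]

\begin{lemma}\label{enumerator}
For $U\leq G$ and every partition $\mu$ we have
\begin{equation}\label{typed}
 \sum_{\substack{V\leq G\\ \tp(V)=\mu}}z^{d(U,V)}
 =\sum_{U\leq W\leq G}z^{2h(W)-h(U)-|\mu|}\,\theta_{\rk(G/W)}(z)\,\alpha(\tp(W),\mu).
\end{equation}
Consequently
\begin{equation}\label{untyped}
 \sum_{V\leq G}z^{d(U,V)}=\sum_{U\leq W\leq G}z^{h(W/U)}\,\theta_{\rk(G/W)}(z)\,\zeta_W(z).
\end{equation}
\end{lemma}

\begin{proof}
The M\"obius function of an interval $[W,W']$ is $(-1)^jp^{\binom j2}$ if $W'/W$ is elementary abelian of
rank $j$, and zero otherwise (see \cite[Sections 3.9 and 3.10]{stanley}). So with $\rho=\rk(G/W)$, the
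M\"obius transform of $W'\mapsto z^{2h(W')}$ over the subgroups $W'\geq W$ is
\[
 z^{2h(W)}\sum_{j=0}^{\rho}(-1)^jp^{\binom j2}\gauss{\rho}{j}z^{2j}=z^{2h(W)}\theta_\rho(z),
\]
by the $q$-binomial theorem. M\"obius inversion yields
\[
 z^{2h(U+V)}=\sum_{W\geq U+V}z^{2h(W)}\theta_{\rk(G/W)}(z).
\]
Multiply by $z^{-h(U)-h(V)}$ and sum over all $V$ of type $\mu$ to obtain (\ref{typed}). Summation over
$\mu$ gives (\ref{untyped}).
\end{proof}

\begin{example}
For $G=\Z_4\times\Z_2$ and $U=2G$, the right side of (\ref{untyped}) is
\[
 (1-z^2)(1-2z^2)(1+z)+z(1-z^2)(3+5z+3z^2)+z^2(1+z)^3=1+4z+3z^2 .
\]
So $|S(U,1)|=5$, as noted in \cite{KS}.
\end{example}

\begin{remark}\label{homocyclic}
In $G=\Z_{p^s}^N$ a subgroup $W$ of type $\nu$ has $\rk(G/W)=N-\nu'_s$, and \cite[Theorem 4.2]{KS}
expresses $\beta(U,\nu)$ as a value of $\alpha$. So (\ref{typed}) becomes an explicit sum over at most
$(N+1)^s$ partitions. In particular, for fixed $s$, the sphere sizes of \cite{KS} can be computed in
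polynomial time.
\end{remark}

\begin{lemma}\label{gram}
For every prime $p$ and every real $z$ with $0<z<1$, the matrix
$\Gamma(z):=\bigl(\zeta_{M_\gamma\times M_\nu}(z)\bigr)_{\gamma,\nu\leq\lambda}$ is positive definite.
\end{lemma}

\begin{proof}
Let $Z(z)=\sum_\sigma z^{|\sigma|}/|\Aut M_\sigma|$, where $\sigma$ runs through all partitions. This
series converges, since $\sum_\sigma z^{|\sigma|}$ does. We use the identity
\begin{equation}\label{CL}
 \sum_\sigma\frac{z^{|\sigma|}}{|\Aut M_\sigma|}\,|\Hom(M,M_\sigma)|=Z(z)\,\zeta_M(z),
\end{equation}
which is a form of the mass formulas of Cohen and Lenstra \cite{CL}. We recall its proof.

Fix a finite abelian $p$-group $K$ and a partition $\tau$. The group $\Aut M_\sigma$ acts on the exact
sequences $0\to K\to M_\sigma\to M_\tau\to0$. The orbits are the classes in $\Ext(M_\tau,K)$ with middle
term of type $\sigma$, and each stabilizer is isomorphic to $\Hom(M_\tau,K)$. So the number of these
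sequences, divided by $|\Aut M_\sigma|$ and summed over $\sigma$, is
$|\Ext(M_\tau,K)|/|\Hom(M_\tau,K)|=1$. An injection $K\to M_\sigma$ with cokernel of type $\tau$ occurs
in $|\Aut M_\tau|$ sequences. If $\inj(K,M_\sigma)$ denotes the number of all injections, summation over
$\tau$ gives
\[
 \sum_\sigma\frac{z^{|\sigma|}}{|\Aut M_\sigma|}\inj(K,M_\sigma)=z^{h(K)}Z(z).
\]
Now (\ref{CL}) follows by sorting the homomorphisms $M\to M_\sigma$ according to their kernels.

For real numbers $b_\nu$, equation (\ref{CL}) with $M=M_\gamma\times M_\nu$ gives
\[
 Z(z)\sum_{\gamma,\nu}b_\gamma b_\nu\,\Gamma(z)_{\gamma\nu}
 =\sum_\sigma\frac{z^{|\sigma|}}{|\Aut M_\sigma|}\Bigl(\sum_\nu b_\nu|\Hom(M_\nu,M_\sigma)|\Bigr)^2 .
\]
The functions $|\Hom(M_\nu,\cdot)|$ are characters of the monoid of isomorphism classes of finite abelian
$p$-groups under direct product. They are distinct, since
$|\Hom(M_\nu,\Z_{p^j})|=p^{\nu'_1+\dots+\nu'_j}$. So they are linearly independent, and the right side is
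positive unless all $b_\nu$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{whole}]
For $\nu\leq\lambda$ let
\[
 c_\nu(z):=\sum_{\substack{U\leq W\leq G\\ \tp(W)=\nu}}z^{|\nu|-l}\,\theta_{\rk(G/W)}(z).
\]
This is a polynomial of degree at most $3|\lambda|$, and $\beta(U,\mu)$ is the coefficient of
$z^{|\mu|-l}$ in $c_\mu$. The subgroups between $U\times M_\gamma$ and $G\times M_\gamma$ are the groups
$W\times M_\gamma$ with $U\leq W\leq G$. For $\gamma\leq\lambda$ all distances in $G\times M_\gamma$ are
at most $2|\lambda|$. So (\ref{untyped}) gives
\[
 \sum_{r=0}^{2|\lambda|}\bigl(|S(U\times M_\gamma,r)|-|S(U\times M_\gamma,r-1)|\bigr)z^r
 =\sum_{\nu\leq\lambda}\Gamma(z)_{\gamma\nu}\,c_\nu(z),
\]
where a sphere of radius $-1$ is empty. Consider this linear system for each of the values
$z=\frac12,\frac13,\dots,\frac1{3|\lambda|+2}$. By (\ref{alpha}) the entries of $\Gamma(z)$ are
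polynomials in $p$, and by Lemma \ref{gram} its determinant vanishes at no prime. Cramer's rule gives
$c_\mu(z)$ at these $3|\lambda|+1$ points, and Lagrange interpolation gives the required coefficient.
This proves the formula.

The matrix $\Gamma(z)$ has at most $(|\lambda|+1)^{\lambda_1}$ rows, and each entry involves at most
$(2|\lambda|+1)^{\lambda_1}$ values of (\ref{alpha}). So for fixed $p$ and bounded $\lambda_1$ all steps
take polynomial time.
\end{proof}

\begin{cor}\label{wholecor}
\mbox{}
\begin{enumerate}
\item[(a)] For every fixed prime $p$, computing $|S(U,r)|$ in groups of exponent $p^7$ is \#P-complete.
\item[(b)] There are a radius $r$ and a uniform family of exponent $p^6$, with $\tp(U_p)$ independent of
$p$, such that $|S(U_p,r)|$ is not polynomial on residue classes.
\item[(c)] There are partitions $\lambda,\varphi$ with $\lambda_1=7$, a radius $r$ and $\varepsilon>0$
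with the following property. For infinitely many primes $p$, the spheres of radius $r$ around the
subgroups of type $\varphi$ in $M_\lambda$ have at least $p^\varepsilon$ different sizes.
\end{enumerate}
\end{cor}

\begin{proof}
For $\gamma\leq\tp(G)$ the groups $G$ and $G\times M_\gamma$ have the same exponent. So (a) follows from
Corollary \ref{hard} and Theorem \ref{whole}.

For (b), apply Theorem \ref{whole} to the family of Example \ref{cubic}. Suppose that each of the
finitely many functions $|S(U_p\times M_\gamma,r)|$ is polynomial on residue classes, and let $b$ be a
common modulus. Then $\beta(U_p,\mu)$ agrees with a rational function for all large primes
$p\equiv1\pmod b$, contrary to the example.

For (c), apply Theorem \ref{universal} to plane cubics. The partitions and $c$ are the same for all of
them. By Deuring's theorem \cite{deuring}, every integer strictly between $p+1-2\sqrt p$ and
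$p+1+2\sqrt p$ is the number of points of an elliptic curve over $\F_p$. So $\beta(U,\mu)$ takes at least
$\sqrt p$ values on the subgroups $U$ of one type. Let $J$ be the number of pairs $(\gamma,r)$ in Theorem
\ref{whole}. For at least one pair, $|S(U\times M_\gamma,r)|$ takes at least $p^{1/(2J)}$ values on these
subgroups. One and the same pair occurs for infinitely many $p$. The types of $G\times M_\gamma$ and
$U\times M_\gamma$ are then the required partitions.
\end{proof}

In a group of fixed type, the number of possible cotypes, Littlewood--Richardson tableaux and Klein
tableaux of a subgroup is bounded independently of $p$. By (c), these invariants of the center do not
determine the size of a sphere, not even when taken together.

\subsection{Cyclic factors of two orders}

The groups of Proposition \ref{gadget} have cyclic factors of up to seven different orders. By passing
through whole spheres we can reduce this number to two.

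\begin{prop}\label{two}
Let $G=M_\lambda$ have rank $n$ and exponent at most $p^s$, and let $U\leq G$ be generated by the columns
of an integer $n\times m$ matrix $R$. Let $K$ be the kernel of
\[
 \pi:H:=\Z_{p^s}^m\times\Z_{p^{2s}}^n\to G,\qquad(a,b)\mapsto Ra+b.
\]
Then $|S(U,r)|=\sum_\nu\beta(K,\nu)$, where $\beta$ is taken in $H$ and the sum runs over the partitions
$\nu\leq\tp(H)$ with
\[
 |\nu|-2(\nu'_1+\dots+\nu'_s)+sm+h(G)-h(U)\leq r.
\]
\end{prop}

\begin{proof}
The map $\pi$ is surjective, and $\pi(H[p^s])=U+p^sG=U$. Hence
\[
 h(K)=s(m+2n)-h(G)\qquad\text{and}\qquad h(K[p^s])=s(m+n)-h(U).
\]
The subgroups $V\leq G$ correspond to the subgroups $W=\pi^{-1}(V)$ between $K$ and $H$. Let $W$ have
type $\nu$. Then $h(V)=|\nu|-h(K)$, and Lemma \ref{filtration} gives
$h(U\cap V)=\nu'_1+\dots+\nu'_s-h(K[p^s])$. So the left side of the stated inequality equals $d(U,V)$.
\end{proof}

\begin{cor}\label{twocor}
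For every fixed prime $p$, computing $|S(U,r,\mu)|$ in the groups $\Z_{p^7}^m\times\Z_{p^{14}}^n$ is
\#P-complete. For suitable $m,n,r,\mu$ there is a uniform family in $\Z_{p^6}^m\times\Z_{p^{12}}^n$ for
which $|S(U_p,r,\mu)|$ is not polynomial on residue classes.
\end{cor}

\begin{proof}
The group $K$ is generated by the vectors $(\mathbf{e}_j,-R\mathbf{e}_j)$ and
$(0,p^{\lambda_i}\mathbf{e}_i)$, where $\mathbf{e}_i$ and $\mathbf{e}_j$ are unit vectors. So it can be
written down in polynomial time, and it forms a uniform family if $U$ does. For fixed $s$ the sum in
Proposition \ref{two} has polynomially many terms. Its range does not depend on $p$ if $h(U_p)$ does not.
The claims now follow from (\ref{betasphere}) and Corollary \ref{wholecor} (a) and (b).
\end{proof}

By Remark \ref{homocyclic}, two is the smallest number of orders for which this can happen.

\section{Groups of small exponent}\label{secsmall}

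Finally we show that the exponent $p^6$ in Corollary \ref{wholecor} (b) cannot be lowered.

\begin{theo}\label{small}
\mbox{}
\begin{enumerate}
\item[(a)] For every fixed prime $p$, the numbers $|S(U,r,\mu)|$ and $|S(U,r)|$ in groups of exponent at
most $p^5$ can be computed in polynomial time.
\item[(b)] For every uniform family of type $\lambda$ with $\lambda_1\leq5$ and all $r,\mu$, the numbers
$|S(U_p,r,\mu)|$ and $|S(U_p,r)|$ are given by polynomials in $p$ for all sufficiently large primes.
\end{enumerate}
\end{theo}

A \textit{pair} $P=(U_P\leq G_P)$ is a finite abelian $p$-group with a subgroup. A \textit{morphism}
$P\to Q$ is a homomorphism $G_P\to G_Q$ which maps $U_P$ into $U_Q$, and $\hom(P,Q)$ denotes the number
of morphisms. We need the following consequence of the classification of Richman and Walker \cite{RW}.
Their list of indecomposables is written out in terms of subgroups in \cite[Section 4]{kvamme}.

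\begin{theo}[Richman and Walker]\label{RWtheo}
There are finitely many uniform families of exponent at most $p^5$ such that, for every prime $p$, every
pair $P$ with $p^5G_P=0$ is isomorphic to a direct product of members of these families.
\end{theo}

The passage from such a list to the numbers of subobjects follows known patterns, namely Lov\'asz's
factorization of homomorphism matrices \cite{lovasz} and Ringel's construction of Hall polynomials
\cite{ringelhall}.

Let $\mathcal{P}_n$ be a set of representatives of the isomorphism classes of pairs with $p^5G_P=0$ and
$h(G_P)\leq n$. Order it by increasing $h(G_P)$, then by decreasing $h(U_P)$, and arbitrarily otherwise.
Let $\sub(P,Q)$ be the number of subgroups $V\leq G_Q$ for which $(V\cap U_Q\leq V)$ is isomorphic to
$P$. Then for $Q\in\mathcal{P}_n$ we have
\begin{equation}\label{subsum}
 |S(U_Q,r,\mu)|=\sum_P\sub(P,Q),
\end{equation}
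summed over all $P\in\mathcal{P}_n$ with $\tp(G_P)=\mu$ and $h(U_Q)+|\mu|-2h(U_P)\leq r$.

\begin{lemma}\label{LU}
The matrix $(\hom(P,Q))_{P,Q\in\mathcal{P}_n}$ is the product of an invertible lower triangular matrix
and the upper unitriangular matrix $(\sub(P,Q))_{P,Q\in\mathcal{P}_n}$.
\end{lemma}

\begin{proof}
Let $\sur(P,P')$ count the morphisms $P\to P'$ which map $G_P$ onto $G_{P'}$. Sorting the morphisms
$P\to Q$ by the image of $G_P$ gives
\[
 \hom(P,Q)=\sum_{P'\in\mathcal{P}_n}\sur(P,P')\sub(P',Q).
\]
We have $\sur(P,P)>0$ and $\sub(Q,Q)=1$. If $P'\neq P$ and $\sur(P,P')>0$, then either
$h(G_{P'})<h(G_P)$, or these heights agree and $h(U_{P'})>h(U_P)$. If $P'\neq Q$ and $\sub(P',Q)>0$, then
$h(G_{P'})<h(G_Q)$. So both matrices are triangular as claimed.
\end{proof}

\begin{lemma}\label{constant}
For uniform families $(P_p)_p$ and $(Q_p)_p$, the numbers $h(U_{P_p})$ and $\log_p\hom(P_p,Q_p)$ are
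independent of $p$ for large $p$.
\end{lemma}

\begin{proof}
Let $D(x)$ be a matrix over $\Z[x]$ with $j$ rows such that the cokernel of $D(p)$ is a finite $p$-group
for every prime $p$. The height of this group is the least $p$-adic valuation of a $j\times j$ minor of
$D(p)$. For $0\neq f\in\Z[x]$ and large $p$, the valuation of $f(p)$ is the order of $f$ at $0$. So the
height is constant for large $p$.

This applies to $G_P/U_P$, which proves the first claim. If $U_P$ is given by $m$ generators, then the
morphisms $P\to Q$ form the kernel of the map $\Hom(G_P,G_Q)\to(G_Q/U_Q)^m$ which evaluates at these
generators. The group $\Hom(\Z_{p^a},\Z_{p^b})$ is generated by $1\mapsto p^{\max(0,b-a)}$. So the
source, the target and the cokernel of the evaluation map all have presentations of the above kind. Their
heights determine the height of the kernel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
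It suffices to treat $|S(U,r,\mu)|$, since $|S(U,r)|$ is a sum of at most $(\rk(G)+1)^5$ such numbers.

(a) Let $n=h(G)$. List all direct products of height at most $n$ of the nonzero pairs from Theorem
\ref{RWtheo}, up to the order of the factors. There are polynomially many. Compute the numbers $\hom$
between them, and from them to $(U\leq G)$, by the evaluation map above. The matrix in Lemma \ref{LU} is
invertible, so two of these pairs are isomorphic exactly if their columns of numbers $\hom$ agree. In
this way we obtain $\mathcal{P}_n$ and the representative of $(U\leq G)$. A factorization as in Lemma
\ref{LU} is unique, and Gaussian elimination finds it in polynomial time. Now use (\ref{subsum}).

(b) Carry out the same procedure with $n=|\lambda|$. By Lemma \ref{constant}, for large $p$ we can make
the choice of $\mathcal{P}_n$, its order and the representative of $(U_p\leq G_p)$ independently of $p$.
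Then the range of the sum (\ref{subsum}) is independent of $p$ too. The matrix $(\hom(P,Q))$ is the value
at $x=p$ of a fixed matrix of powers of $x$. By Lemma \ref{LU}, the leading principal minors of this
matrix do not vanish at large primes. So it has a triangular factorization over $\Q(x)$ which specializes
to that of Lemma \ref{LU}. Hence (\ref{subsum}) is a rational function of $p$ for large $p$. A function
in $\Q(x)$ which takes integer values at infinitely many integers is a polynomial.
\end{proof}

\end{document}
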